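# MINIMAX ESTIMATION OF A ROOT DENSITY FROM DISPLACED OBSERVATIONS, AND THE RATES OF THE FIRST GOOD–GASKINS ESTIMATOR

Claude

*Autonomous unpublished manuscript*

A sample from a density $f$ on $\mathbb R^k$ is moved in an arbitrary manner before it is seen, the distance travelled by a randomly chosen observation being stochastically at most $\xi$. Let $f^{1/2}$ have Sobolev norm of integer order $s$, and $f$ a moment of order $\tau$, bounded by a sufficiently large constant. We show that the minimax Hellinger error is of order $h^s$, where $h$ is the larger of $n^{-1/(2s+k+2sk/\tau)}$ and the root of $h^{2s}=E\min(1,\xi^2/h^2)$. The constants are free of $n$ and $\xi$, and one estimator attains the rate for all $\xi$. On the line, for $s=1,2$, the first penalized likelihood estimator of Good and Gaskins attains it with a suitable weight. Under finite variance and mean displacement $O(n^{-1/2})$, the exponents $1/6$ and $1/12$ that Klonias (1982) obtained for undisplaced data remain valid, and no estimator improves on them. In the same model his Sobolev exponent $1/16$, for $s=2$, improves to exactly $1/10$. Finally, for undisplaced data and $1<\tau\le2$, the exponent in his basic log-likelihood bound is shown to be sharp.

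*AMS subject classification.* Primary 62G07, 62G35; secondary 62C20, 49Q22.

*Key words and phrases.* Maximum penalized likelihood, minimax lower bound, Hellinger distance, Wasserstein contamination, Fisher information, interpolation inequality.

**1. Introduction.** Suppose that $X_1,\dots,X_n$ are i.i.d. with distribution $F$ and density $f=v^2$, $v\ge0$, and write $F_n$ for their empirical distribution. Given real data $Y_1,\dots,Y_n$, ordinarily the $X_i$ themselves, the first maximum penalized likelihood estimator (MPLE) of Good and Gaskins (1971) is $f_n=u_n^2$, where $u_n$ solves:

PROBLEM P1. Maximize $2\sum_i\log u(Y_i)-\alpha\|u'\|_2^2$ over $u\in H^1(\mathbb R)$ with $\|u\|_2=1$ and all $u(Y_i)\ge0$.

Klonias (1982) proved that $n^d\|u_n-v\|\to0$ a.s. for suitable weights $\alpha\sim cn^t$. When the Fisher information and the variance are finite, he obtains every $d<1/6$ in $L_2$ and every $d<1/12$ in the supremum norm. If also $v''\in L_2$, he obtains every $d<1/16$ in the Sobolev norm. All three numbers originate in his Lemma 5.2, which bounds $\int\log u_n\,d(F_n-F)$ by a multiple of the transport distance $\int|F_n-F|$.

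That distance keeps its order if the observations are moved by $n^{-1/2}$ on average. Rounding, measurement error or the use of regression residuals can all move them in this way. So we ask whether the three rates survive such a displacement, and how far they can then be improved. We find that they survive, that the first two exponents are best possible among all estimators, and that the best value of the third is $1/10$, which the MPLE attains. The displacement is essential to these statements: for undisplaced data, faster rates are known from Eggermont and LaRiccia (1999).

Our main theorem solves the underlying problem for every dimension, every integer smoothness and every law of the size of the displacement. That law enters the minimax rate only through $E\min(1,\xi^2/h^2)$. For example, if the displacements have $L_r$-norm at most $\varepsilon\le1$, the minimax Hellinger error over the class of Section 4 is of order

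$$n^{-s/(2s+k+2sk/\tau)}+\varepsilon^{s\rho/(2s+\rho)},\qquad \rho\equiv r\wedge2. \tag{1.1}$$

The change at $r=2$ reflects two kinds of least favorable perturbation. For $r<2$ a few observations are moved where $f$ is small. For $r>2$ the bulk of the sample is moved slightly.

The closest work is that of Chao and Dobriban (2023) and Dobriban (2025), on estimating a Hölder density at one point under Wasserstein contamination of order $r$. The contamination term there is $\varepsilon^{s/(s+1+k/r)}$, with no change of regime, and a linear kernel estimator attains it. Hellinger loss is global and is sensitive to the regions where $f$ nearly vanishes, so it does not follow from those results. Other problems under such contamination are treated by Zhu, Jiao and Steinhardt (2022). For undisplaced data with bounded support, the rate $n^{-s/(2s+k)}$ is classical (Birgé, 1983).

The second term of (1.1) comes from an interpolation inequality. Its case $s=1$, $r=2$ can be deduced from the HWI inequality of Otto and Villani (2000). For general $s$, the total variation bound of Chae and Walker (2020) gives, on the line, the Hellinger exponent $s/(2s+2)$. The sharp exponents are $s/(2s+1)$ for $r=1$ and $s/(s+1)$ for $r\ge2$.

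Section 2 fixes notation. Section 3 proves the inequality and constructs the densities that show it to be sharp. Section 4 derives the minimax rates. Section 5 treats the MPLE and the three exponents above. Section 6 returns to undisplaced data and gives an example for Proposition 5.1(ii) of Klonias.

**2. Preliminaries.** For $w\in H^m(\mathbb R^k)$, let $|w|_m$ be the $L_2$-norm of the array of all derivatives of order $m$, so that $|w|_0=\|w\|_2$. By Plancherel's theorem and Hölder's inequality,

$$|w|_m\le\|w\|_2^{1-m/s}|w|_s^{m/s},\qquad 0\le m\le s. \tag{2.1}$$

Throughout, $k$ and $s$ are positive integers. The letters $c,C$ denote positive constants that never depend on $n$, $h$ or $\xi$. We identify a density with its distribution. For $0<r\le\infty$, $W_r(F,G)$ is the infimum of the $L_r$-norm of $|X-Y|$ over all couplings $X\sim F$, $Y\sim G$. On the line, $W_1(F,G)=\int|F-G|$.

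For a random variable $\xi$ with values in $[0,\infty]$, put

$$\psi(h)\equiv E\min(1,\xi^2/h^2),\qquad h>0.$$

This function is continuous and nonincreasing. Let $h_\xi\in(0,1]$ be the unique root of $\psi(h)=h^{2s}$, with $h_\xi\equiv0$ if $\xi=0$ a.s. For $0<\varepsilon\le1$ and $\rho=r\wedge2$,

$$\max\{h_\xi:\ \|\xi\|_{L_r}\le\varepsilon\}=\varepsilon^{\rho/(2s+\rho)}. \tag{2.2}$$

Indeed, $\psi(h)\le(\varepsilon/h)^\rho$ gives the upper bound. For $r\ge2$ it is attained by $\xi\equiv\varepsilon$. For $r<2$, with $b$ the right side of (2.2), it is attained by taking $\xi=b$ with probability $b^{2s}$ and $\xi=0$ otherwise.

On $H^1(\mathbb R)$ we use the inner product $\langle a,b\rangle_{(h)}\equiv\int ab+h^2\int a'b'$ and its norm $\|\cdot\|_{(h)}$. The Sobolev norm is $\|\cdot\|_H\equiv\|\cdot\|_{(1)}$. The reproducing kernel is $K_h(x-y)=(2h)^{-1}e^{-|x-y|/h}$, and therefore

$$\|a\|_\infty^2\le(2h)^{-1}\|a\|_{(h)}^2. \tag{2.3}$$

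We need two known facts. First, Problem P1 has a unique solution. It is positive and satisfies

$$u_n(x)=(4\lambda\alpha)^{-1/2}\sum_i u_n(Y_i)^{-1}e^{-(\lambda/\alpha)^{1/2}|x-Y_i|},\qquad n/2\le\lambda<n \tag{2.4}$$

(de Montricher, Tapia and Thompson, 1975). Let $G_n$ be the empirical distribution of the $Y_i$, and put $h=(\alpha/n)^{1/2}$ and $\gamma=1-\lambda/n$. Then (2.4) says that

$$\langle u_n,\zeta\rangle_{(h)}=\int(\zeta/u_n)\,dG_n+\gamma\int u_n\zeta,\qquad\zeta\in H^1. \tag{2.5}$$

The choice $\zeta=u_n$ shows that $h^2\|u_n'\|_2^2=\gamma\le1/2$.

Second, if $k=1$ and $E|X|^\tau<\infty$ for some $\tau>1$, then

$$n^dW_1(F_n,F)\to0\quad\text{a.s.}\qquad\text{for all } d<\sigma\equiv1-(\tau\wedge2)^{-1} \tag{2.6}$$

(Klonias, 1982, Theorem 3.1 and Remark 5.1).

**3. An inequality between the Hellinger and transport distances.** We compare distributions through the square roots of their tapered cell masses. Let $\varphi(x)$ be the distance from $x$ to the complement of $(0,1)^k$. For $h>0$ and $j\in\mathbb Z^k$, put $\varphi_j(x)\equiv\varphi(x/h-j)$, and define

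$$S_hG\equiv\Big\{\Big(\int\varphi_j^2\,dG\Big)^{1/2}\Big\}_{j\in\mathbb Z^k}\in\ell_2.$$

Since $\sum_j\varphi_j^2\le1$, Minkowski's inequality gives

$$\|S_hv^2-S_hw^2\|\le\|v-w\|_2. \tag{3.1}$$

The same bound holds when both sides are restricted to any union of cells.

LEMMA 3.1. *For any coupling $X\sim F$, $Y\sim G$,*
$$\|S_hF-S_hG\|^2\le2E\min(1,|X-Y|^2/h^2).$$

PROOF. By Minkowski's inequality the left side is at most $E\sum_j\{\varphi_j(X)-\varphi_j(Y)\}^2$. At most two terms of this sum are nonzero, and each is at most $\min(1,|X-Y|^2/h^2)$. □

The next lemma reverses (3.1). The taper is nonnegative, so one might expect it to exploit at most two derivatives. Nevertheless the remainder has order $h^s$ for every $s$, with no lower bound on the densities.

LEMMA 3.2. *For nonnegative $v,w\in H^s(\mathbb R^k)$ and $h>0$,*
$$\|v-w\|_2\le C\{\|S_hv^2-S_hw^2\|+h^s(|v|_s+|w|_s)\},$$
*where $C$ depends only on $k$ and $s$.*

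PROOF. On replacing $v$ by $h^{k/2}v(h\,\cdot)$, and $w$ likewise, we may take $h=1$. Let $N=2s-1$, $R=(0,N)^k$ and $\Lambda=\{0,\dots,N-1\}^k$. It suffices to prove the inequality on $R$, since its square can then be summed over the translates of $R$ by $N\mathbb Z^k$. All norms of functions in this proof are taken over $R$.

We first note that $\Pi\mapsto\sum_{j\in\Lambda}|\int\Pi\varphi_j^2|$ is a norm on the polynomials of degree at most $N-1$. Suppose that it vanishes at $\Pi$. Then the polynomial $y\mapsto\int\Pi(x+y)\varphi^2(x)\,dx$ has degree at most $N-1$ and vanishes on $\Lambda$, so it is zero. Its homogeneous part of highest degree is that of $\Pi$ multiplied by $\int\varphi^2$. Hence $\Pi=0$.

A product of nonzero polynomials is nonzero. By compactness of unit spheres, it follows that all polynomials $P,Q$ of degree less than $s$ satisfy

$$\|P-Q\|_2\,\|P+Q\|_2\le C\sum_{j\in\Lambda}\Big|\int(P^2-Q^2)\varphi_j^2\Big|. \tag{3.2}$$

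By the Poincaré inequality of order $s$, we can choose such $P,Q$ with

$$\eta\equiv\|v-P\|_2+\|w-Q\|_2\le C(|v|_s+|w|_s).$$

Let $\delta$ be the $\ell_2(\Lambda)$-norm of $S_1v^2-S_1w^2$. Put $a_j=\|P\varphi_j\|_2$ and $b_j=\|Q\varphi_j\|_2$ for $j\in\Lambda$. Then $\|a-b\|\le\delta+\eta$ by (3.1). So the sum in (3.2), which equals $\sum|a_j-b_j|(a_j+b_j)$, is at most $(\delta+\eta)(\|P\|_2+\|Q\|_2)$. Because $v,w\ge0$,

$$\|P\|_2+\|Q\|_2\le2\|v+w\|_2+\eta\le2\|P+Q\|_2+3\eta.$$

If $\|P+Q\|_2>\eta$, we may divide (3.2) by $\|P+Q\|_2$ to get $\|P-Q\|_2\le C(\delta+\eta)$. Hence $\|v-w\|_2\le C(\delta+\eta)$. If $\|P+Q\|_2\le\eta$, then $\|v-w\|_2\le\|v+w\|_2\le2\eta$. □

By the two lemmas, a displacement of size $\xi$ changes a root density by at most $Ch_\xi^s$, provided that it stays in a fixed Sobolev ball. We now show that this order is attained for every $\xi$. Each dyadic range of values of $\xi$ is assigned its own bump, and smaller displacements act on wider bumps.

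PROPOSITION 3.1. *There are constants $c,B_0$, depending only on $k$ and $s$, with the following property. For every $\xi$ there exist densities $v^2,w^2$ supported in $\{|x|\le B_0\}$, with $v,w\ge0$ and $|v|_s,|w|_s\le B_0$, and a map $T$, such that:*

(i) *if $X\sim v^2$, then $T(X)\sim w^2$ and $P(|T(X)-X|>x)\le P(\xi>x)$ for all $x\ge0$;*

(ii) *$|v-w|_m\ge c\,h_\xi^{s-m}$ for $m=0,\dots,s-1$.*

PROOF. We may assume that $h\equiv h_\xi>0$. We may also assume that $k=1$. For larger $k$, multiply $v$ and $w$ by a fixed smooth, compactly supported root density in the other coordinates, and use (2.1).

Put $q_0=P(\xi\ge h)$ and $q_i=P(2^{-i}h\le\xi<2^{1-i}h)$ for $i\ge1$. Since $\psi(h)=h^{2s}$, the sum $\sum_iq_i4^{-i}$ lies between $h^{2s}/4$ and $h^{2s}$. Let $I$ be the largest integer with $4^{-I}\ge h^{2s}/8$. The terms with $i>I$ contribute less than $h^{2s}/8$, so

$$h^{2s}/8\le\sum_{i\le I}q_i4^{-i}\le h^{2s}. \tag{3.3}$$

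Define widths $b_i=2^{i/s}h$ for $0\le i\le I$. They increase geometrically and $b_I\le3$, so $\sum b_i\le C$.

Fix a nonnegative $\beta\in C_c^\infty(-1,2)$ with $\|\beta\|_2=1$ that equals a positive constant on $[0,1]$. Set

$$v(x)=\Big(1-\sum_{i\le I}q_i\Big)^{1/2}\beta(x)+\sum_{i\le I}(q_i/b_i)^{1/2}\beta\big((x-x_i)/b_i\big),$$

with the $x_i$ chosen so that the supports are disjoint and lie in $[-C,C]$. Since $b_i^{-2s}=4^{-i}h^{-2s}$, (3.3) gives $|v|_s^2\le C(1+\sum q_ib_i^{-2s})\le C$.

The function $v$ is constant on $[x_i,x_i+b_i]$. In this interval take $\lfloor b_i/h\rfloor$ consecutive cells of length $h$, and call them cells of level $i$. Their total mass lies between $cq_i$ and $q_i$.

Fix a nonzero $\omega_0\in C_c^\infty(0,1)$ with $|\omega_0|\le1$ and $|\omega_0'|\le1/2$. On a cell $[a,a+h]$ of level $i$ put $\omega(y)=2^{-i}h\,\omega_0((y-a)/h)$, and put $\omega=0$ off the cells. The map $y\mapsto y+\omega(y)$ is an increasing diffeomorphism that takes each cell onto itself. Let $T$ be its inverse. Since $v$ is constant on each cell, $T(X)$ has density $w^2$, where $w=v(1+\omega')^{1/2}$.

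Points of the $i$th bump move by at most $2^{-i}h$. Hence

$$P(|T(X)-X|>x)\le\sum\{q_i:2^{-i}h>x\}\le P(\xi>x),$$

which is (i).

On a cell of level $i$ we have $(w-v)(y)=v(a)\Gamma_i((y-a)/h)$, where $\Gamma_i=(1+2^{-i}\omega_0')^{1/2}-1$. Here $\|\Gamma_i\|_2\ge c2^{-i}$ and $|\Gamma_i|_s\le C2^{-i}$. Summing over the cells and using (3.3), we get

$$\|w-v\|_2^2\ge c\sum_{i\le I}q_i4^{-i}\ge ch^{2s},\qquad|w-v|_s^2\le Ch^{-2s}\sum_{i\le I}q_i4^{-i}\le C.$$

Finally, $w-v$ and its derivatives vanish at the ends of each cell. Applying Poincaré's inequality $m$ times on each cell gives $|w-v|_m\ge h^{-m}\|w-v\|_2$, and (ii) follows. □

THEOREM 3.1. *Let $0<r\le\infty$ and $\rho=r\wedge2$. For densities $f=v^2$ and $g=w^2$ with nonnegative $v,w\in H^s(\mathbb R^k)$,*
$$\|v-w\|_2\le C\big\{W_r(f,g)^s\,(|v|_s+|w|_s)\big\}^{\rho/(2s+\rho)},$$
*where $C$ depends only on $k$ and $s$. No larger exponent is valid, even for densities supported in $\{|x|\le B_0\}$.*

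PROOF. By Lemmas 3.1 and 3.2, for every $h>0$,
$$\|v-w\|_2\le C\{(W_r(f,g)/h)^{\rho/2}+h^s(|v|_s+|w|_s)\}.$$
Choose $h$ to balance the two terms. Sharpness follows from Proposition 3.1 and (2.2) on letting $\varepsilon\to0$. □

**4. Minimax rates for the root density.** Fix $\tau\in(0,\infty]$ and $B\ge1$. Let $X_1,\dots,X_n$ be i.i.d. with density $f=v^2$ on $\mathbb R^k$. The statistician sees only $Y_1,\dots,Y_n$, which are random vectors on the same probability space. We make the following assumptions.

ASSUMPTION A1. $v\in H^s(\mathbb R^k)$ and $|v|_s\le B$.

ASSUMPTION A2. $(E|X_1|^\tau)^{1/\tau}\le B$. For $\tau=\infty$ this means $|X_1|\le B$ a.s.

ASSUMPTION A3. $n^{-1}\sum_iP(|Y_i-X_i|>x)\le P(\xi>x)$ for all $x\ge0$.

The displacements may depend on $f$, on the whole sample and on one another. Put

$$h_n\equiv n^{-1/(2s+k+2sk/\tau)},\qquad h_*\equiv h_n\vee h_\xi.$$

THEOREM 4.1. *Let $B$ exceed a constant depending on $k,s,\tau$. There are $c,C$, depending only on $k,s,\tau,B$, such that for all $n$, all $\xi$ and $m=0,\dots,s-1$,*
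$$c\,h_*^{2(s-m)}\le\inf_{\hat u}\ \sup\ E|\hat u-v|_m^2\le C\,h_*^{2(s-m)}.$$
*The infimum is over all estimators based on $Y_1,\dots,Y_n$, and the supremum is over all joint laws satisfying* A1–A3. *The lower bound holds even if the pairs $(X_i,Y_i)$ are required to be i.i.d. The upper bound is attained by the square root of a density estimator that does not depend on $\xi$, $\tau$ or $m$.*

PROOF. (i) *The lower bound in terms of $h_\xi$.* Take $v,w,T$ from Proposition 3.1. The model $X_i\sim v^2$, $Y_i=T(X_i)$ and the model $X_i\sim w^2$, $Y_i=X_i$ both satisfy A1–A3. They give the data the same law. In one of them, therefore, the risk is at least $|v-w|_m^2/4\ge ch_\xi^{2(s-m)}$.

(ii) *The lower bound in terms of $h_n$.* This is a hypercube argument in the manner of Assouad (1983), with $Y_i=X_i$. Let $h=h_n$, $p=h^{2s}$ and $L=p^{-1/\tau}\ge1$, so that $(L/h)^k=np$. The cube $(0,L)^k$ contains $M=\lfloor L/h\rfloor^k\ge2^{-k}np$ cells $h(j+(0,1)^k)$. Put $q=2^{-k-1}p/M$, so that $q\le1/(2n)$.

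Fix two different nonnegative $\beta_0,\beta_1\in C_c^\infty((0,1)^k)$ of unit $L_2$-norm. For $\theta\in\{0,1\}^M$ define

$$v_\theta(x)=(1-Mq)^{1/2}\beta_0(x+(1,\dots,1))+\sum_j(q/h^k)^{1/2}\beta_{\theta_j}(x/h-j).$$

Then $|v_\theta|_s^2\le C(1+Mqh^{-2s})\le C$. Also $E|X_1|^\tau\le2k^{\tau/2}$ if $\tau<\infty$, while $L=1$ if $\tau=\infty$. So A1 and A2 hold.

Let $\theta$ be uniformly distributed. Cell $j$ is empty with probability at least $1-nq\ge1/2$, and in that case $\theta_j$ is still uniform given the data. The cell therefore contributes at least $qh^{-2m}|\beta_0-\beta_1|_m^2/8$ to the average risk. The sum over the $M$ cells is at least $ch^{2(s-m)}$.

(iii) *The upper bound.* We use a minimum distance estimator; compare Donoho and Liu (1988). Let $\mathscr D=\{1,1/2,1/4,\dots\}$, and for $h\in\mathscr D$ put

$$\Delta_h(F,G)\equiv\max\{\|S_bF-S_bG\|:\ b\in\mathscr D,\ b\ge h\}.$$

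Let $V$ be a countable $L_2$-dense subset of $\{w\ge0:\|w\|_2=1,\ |w|_s\le B\}$. In a fixed enumeration of $V\times\mathscr D$, let $(\hat u,\hat h)$ be the first pair that comes within $1/n$ of the infimum in:

PROBLEM P2. Minimize $\Delta_b(G_n,w^2)+b^s$ over $(w,b)\in V\times\mathscr D$.

Fix $h\in\mathscr D$ with $h_*\le h\le2h_*$, and set $Z=\Delta_h(G_n,F)+h^s+1/n$. By (3.1) and the density of $V$, we have $\Delta_{\hat h}(G_n,\hat u^2)+\hat h^s\le Z$. With $b=h\vee\hat h$, it follows that $\|S_b\hat u^2-S_bv^2\|\le2Z$ and $b^s\le Z$. Lemma 3.2 gives

$$\|\hat u-v\|_2\le CZ. \tag{4.1}$$

It remains to bound $EZ^2$. Couple $F_n$ and $G_n$ by pairing $X_i$ with $Y_i$. Lemma 3.1 bounds $\Delta_h(G_n,F_n)^2$ by $2n^{-1}\sum_i\min(1,|Y_i-X_i|^2/h^2)$. By A3 this has expectation at most $2\psi(h)\le2h^{2s}$.

Next let $L=Bh^{-2s/\tau}$, so that $P(|X_1|>L)\le h^{2s}$. At a scale $b\ge h$, write $a_j=\int\varphi_j^2\,dF$ and $\hat a_j=\int\varphi_j^2\,dF_n$. The cells that miss $\{|x|\le L\}$ contribute at most $(F_n+F)\{|x|>L\}$ to $\|S_bF_n-S_bF\|^2$, and this bound is the same for all $b$. There are at most $C(L/b)^k$ other cells. For each of them with $a_j>0$,

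$$E(\hat a_j^{1/2}-a_j^{1/2})^2\le\operatorname{Var}(\hat a_j)/a_j\le1/n,$$

and those with $a_j=0$ contribute nothing. Summing these terms over the dyadic $b\ge h$, and using $h\ge h_n$, we obtain

$$E\Delta_h(F_n,F)^2\le2h^{2s}+C(L/h)^k/n\le Ch^{2s}.$$

As $1/n\le h^s$, we conclude that $EZ^2\le Ch^{2s}$. With (4.1) this settles $m=0$. The other cases follow from (2.1), the bound $|\hat u-v|_s\le2B$ and Jensen's inequality. □

COROLLARY 4.1. *Let $0<r\le\infty$ and $0\le\varepsilon\le1$. In Theorem 4.1, replace* A3 *by $(n^{-1}\sum_iE|Y_i-X_i|^r)^{1/r}\le\varepsilon$, with the usual meaning for $r=\infty$. Then the conclusion holds with $h_*=h_n\vee\varepsilon^{\rho/(2s+\rho)}$. In particular, the minimax root mean square Hellinger error has the order* (1.1).

PROOF. This model is the union of the models A3 with $\|\xi\|_{L_r}\le\varepsilon$. The same estimator serves all of them, so (2.2) gives the result. □

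REMARK 4.1. An atom of $\xi$ at infinity represents gross errors. If $\xi=\infty$ with probability $p$ and $\xi=\varepsilon\le1$ otherwise, the minimax Hellinger error is of order $h_n^s+p^{1/2}+\varepsilon^{s/(s+1)}$.

**5. Optimality of the penalized likelihood estimator.** From now on $k=1$. The proof of Klonias compares the likelihood at $u_n$ with the likelihood at $v$. The latter can be zero for displaced data, so we study instead how the estimator depends on the empirical distribution. Like Eggermont and LaRiccia (1999), we first drop the normalization.

LEMMA 5.1. *Fix $h>0$. For each distribution $G$ there is a unique positive $U_G\in H^1$ with $|U_G'|\le U_G/h$ and*
$$\langle U_G,\zeta\rangle_{(h)}=\int(\zeta/U_G)\,dG,\qquad\zeta\in H^1. \tag{5.1}$$
*It satisfies $\|U_G\|_{(h)}=1$ and, for every interval $I$ of length $|I|$,*
$$\int_IU_G^{-2}\,dG\le|I|+2h. \tag{5.2}$$
*Moreover, for any distributions $F,G$ and any coupling $X\sim F$, $Y\sim G$,*

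(i) $\|U_G-U_F\|_{(h)}^2\le2E(1-e^{-|X-Y|/h})$,

(ii) $\|U_G-U_F\|_2^2\le CE\min(1,|X-Y|^2/h^2)$, *with $C$ absolute.*

PROOF. We begin with (i), for any solutions $U=U_G$ and $W=U_F$. By (5.1),

$$\|U-W\|_{(h)}^2=2-E\{(W/U)(Y)+(U/W)(X)\}.$$

The function $\log(U/W)$ is Lipschitz with constant $2/h$. So, by the inequality of arithmetic and geometric means, the expression in braces is at least $2e^{-|X-Y|/h}$. This proves (i), and uniqueness with it.

For finitely supported $G$, maximize the concave, coercive functional $2\int\log U\,dG-\|U\|_{(h)}^2$ over the $U$ that are positive at the atoms. The maximizer satisfies (5.1), that is,
$$U=\int K_h(\cdot-y)U(y)^{-1}\,dG(y).$$
Hence $U>0$ and $|U'|\le U/h$. Taking $\zeta=U$ gives $\|U\|_{(h)}=1$.

For general $G$, approximate $Y\sim G$ almost surely by variables with finitely many values. By (i) the corresponding solutions converge in $H^1$, and so uniformly. The limit has norm one and satisfies $|U'|\le U/h$, so it is positive everywhere. Equation (5.1) passes to the limit for compactly supported $\zeta$. It extends to $\zeta\ge0$ by monotone convergence, and then to all $\zeta$ by linearity.

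Put $a=hU'/U$, so that $|a|\le1$. Equation (5.1) gives the identity of measures $U^{-2}dG=(1-a^2)\,dx-h\,da$. This proves (5.2).

For (ii), rescale so that $h=1$. Replacing $Y$ by $X$ on the event $|X-Y|>1$ changes $U_G$ by at most $2P(|X-Y|>1)$ in squared norm, by (i). We may therefore assume that $|X-Y|\le1$. Let $I_j=[j,j+1]$ and $I_j^+=[j-1,j+2]$. By (5.2) and the Lipschitz property of $\log U$ and $\log W$,

$$F(I_j)\le CW(j)^2,\qquad F(I_j)\le G(I_j^+)\le CU(j)^2. \tag{5.3}$$

Thus the measure $d\mu=(UW)^{-1}dF$ has $\mu(I_j)\le C$ for all $j$, and $\int\zeta\chi\,d\mu$ is a bounded nonnegative form on $H^1$.

Put $\eta=U-W$. By the Riesz theorem there is $\zeta\in H^1$ with

$$\langle\zeta,\chi\rangle_{(1)}+\int\zeta\chi\,d\mu=\int\eta\chi,\qquad\chi\in H^1. \tag{5.4}$$

Taking $\chi=\zeta$ shows that $\|\zeta\|_{(1)}\le\|\eta\|_2$. Also $\zeta''=(\zeta-\eta)\,dx+\zeta\,d\mu$ as measures. Let $A_j$ be the essential supremum of $|\zeta|+|\zeta'|$ on $I_j^+$. On an interval, a function is bounded by its mean modulus plus its total variation. Applying this first to $\zeta$ and then to $\zeta'$ gives

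$$A_j^2\le C\int_{I_j^+}(\zeta^2+\zeta'^2+\eta^2),\qquad\text{so that}\qquad\sum_jA_j^2\le C\|\eta\|_2^2.$$

Now take $\chi=\eta$ in (5.4), and use (5.1) and $\eta/(UW)=1/W-1/U$. The result is

$$\|\eta\|_2^2=E\{(\zeta/U)(Y)-(\zeta/U)(X)\}.$$

When $X\in I_j$, the expression in braces is at most $C|Y-X|A_j/U(j)$. The Cauchy–Schwarz inequality and (5.3) give $\|\eta\|_2^2\le C(E|Y-X|^2)^{1/2}\|\eta\|_2$, which is (ii). □

The first display in this proof has the form of the dual expression for the Hellinger–Kantorovich distance of Liero, Mielke and Savaré (2018).

The next lemma deals with the bias, the sampling error and the normalization. Its first two parts are in the spirit of the Hellinger bounds of Eggermont and LaRiccia (1999).

LEMMA 5.2. *Let $F$ have density $v^2$ with $v\in H^s$, $s\in\{1,2\}$, and let $h=(\alpha/n)^{1/2}$. Then*

(i) $\|U_F-v\|_{(h)}\le h^s|v|_s$;

(ii) $E\|U_{F_n}-U_F\|_{(h)}^2\le(L+h)/(nh)+4P(|X_1|>L)$ *for nonrandom $h$ and all $L>0$;*

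(iii) $\|u_n-U_{G_n}\|_{(h)}\le24\,\|U_{G_n}-v\|_2$.

PROOF. (i) Let $W=U_F$ and $\eta=W-v$. By (5.1),

$$\|\eta\|_{(h)}^2=-\int(v/W)\eta^2-h^2\int v'\eta'.$$

Drop the first term. Apply the Cauchy–Schwarz inequality to the second, after integrating by parts if $s=2$.

(ii) Let $U=U_{F_n}$ and $\eta=U-W$. Then $\|\eta\|_{(h)}^2=\int(\eta/U)\,dF_n-\int(\eta/W)\,dF$. On $[-L,L]$ use $\eta/U\le\eta/W$. Elsewhere use $\eta/U\le1$ and $-\eta/W\le1$. This gives

$$\|\eta\|_{(h)}^2\le\langle\eta,Z\rangle_{(h)}+(F_n+F)\{|x|>L\},\qquad Z\equiv\int_{[-L,L]}\frac{K_h(\cdot-y)}{W(y)}\,d(F_n-F)(y).$$

Hence $\|\eta\|_{(h)}^2\le\|Z\|_{(h)}^2+2(F_n+F)\{|x|>L\}$. By independence and (5.2),
$$E\|Z\|_{(h)}^2\le(2nh)^{-1}\int_{[-L,L]}W^{-2}\,dF\le(L+h)/(nh).$$

(iii) Let $U=U_{G_n}$. Subtract (5.1) from (2.5) with $\zeta=u_n-U$. The integral with respect to $G_n$ is nonpositive, so $\|u_n-U\|_{(h)}\le\gamma$. It follows that $\gamma^{1/2}=h\|u_n'\|_2\le h\|U'\|_2+\gamma$. Since $\gamma\le1/2$ and $(1-2^{-1/2})^{-2}<12$, we get

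$$\gamma\le12h^2\|U'\|_2^2=12(1-\|U\|_2^2)\le24(1-\|U\|_2)\le24\|U-v\|_2.\qquad\square$$

THEOREM 5.1. *Let $k=1$, $s\in\{1,2\}$ and $\alpha=nh_*^2$. Under* A1–A3, *$E\|u_n-v\|_2^2\le Ch_*^{2s}$, where $C$ depends only on $B$. Thus, with this weight, the MPLE attains the minimax Hellinger rate of Theorem 4.1 for every $\xi$.*

PROOF. By Lemma 5.2(iii),

$$\|u_n-v\|_2\le25\big(\|U_{G_n}-U_{F_n}\|_2+\|U_{F_n}-U_F\|_2+\|U_F-v\|_2\big).$$

By Lemma 5.1(ii) and A3, the first term has mean square at most $C\psi(h_*)\le Ch_*^{2s}$. For the second, use Lemma 5.2(ii) with $L=Bh_*^{-2s/\tau}$. For the third, use Lemma 5.2(i). □

We turn to statements of the kind made by Klonias, in which $f$ is fixed and the convergence is almost sure. Fix $\tau\in(1,\infty)$ and let $\sigma=1-(\tau\wedge2)^{-1}$, as in (2.6). Call an array $(Y_{ni})_{i\le n}$ *admissible* if

$$n^{-1}\sum_i|Y_{ni}-X_i|=O(n^{-\sigma})\quad\text{a.s.}$$

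Take $\alpha_n=c_nn^t$, where $0<t<1$ and $c_n$ tends a.s. to a positive constant. Write $\kappa=(1-t)/2$.

THEOREM 5.2. *Suppose that $v\in H^1$, that $E|X_1|^\tau<\infty$, and that $u_n$ is computed from an admissible array. Then, almost surely,*

(i) $n^d\|u_n-v\|_2\to0$ *for* $d<\kappa\wedge\frac12(\sigma-\kappa)$;

(ii) $n^d\|u_n-v\|_\infty\to0$ *for* $d<\frac12\kappa\wedge\frac12(\sigma-2\kappa)$;

(iii) *if also* $v''\in L_2$, $n^d\|u_n-v\|_H\to0$ *for* $d<\kappa\wedge\frac12(\sigma-3\kappa)$.

*The maxima of these bounds over $t$ are $\sigma/3$, $\sigma/6$ and $\sigma/5$.*

*Conversely, in any of the three cases, let $\hat u_n$ be any sequence of estimators and let $d$ exceed the corresponding maximum. Then there are a compactly supported $f$ satisfying the assumptions of that case, and an admissible array, for which $n^d\|\hat u_n-v\|$ does not tend to zero in probability.*

PROOF. Lemmas 5.1(i) and 5.2(i), (iii) give, for all data and all $h$,

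$$\|u_n-v\|_{(h)}\le25\big\{h^s|v|_s+(2W_1(G_n,F)/h)^{1/2}\big\},\qquad s=1,2.$$

Here $h$ is a.s. of exact order $n^{-\kappa}$. By (2.6) and admissibility, $W_1(G_n,F)=o(n^{-\sigma'})$ a.s. for every $\sigma'<\sigma$. Taking $s=1$ gives (i), and also (ii) by (2.3). Taking $s=2$ gives (iii), because $\|\cdot\|_H\le h^{-1}\|\cdot\|_{(h)}$ for $h\le1$. The maxima occur at $\kappa=\sigma/3$, $\sigma/3$ and $\sigma/5$.

For the converse, take $s=1$ in cases (i) and (ii), and $s=2$ in case (iii). Fix a nonnegative $\beta\in C_c^\infty(0,1)$ with $\|\beta\|_2=1$. Put $b_j=2^{-j}$ and $p_j=b_j^{2s}/j^2$ for $j\ge1$, and $p_0=1-\sum_{j\ge1}p_j$. For $\theta\in\{0,1\}^{\mathbb N}$ let

$$v_\theta(x)=p_0^{1/2}\beta(x+1)+\sum_{j\ge1}(p_j/b_j)^{1/2}\beta(x/b_j-2-\theta_j).$$

The $j$th bump lies in $(2b_j,4b_j)$, so the supports are disjoint. Since $\sum p_jb_j^{-2s}<\infty$, each $v_\theta$ is a compactly supported root density in $H^s$.

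Let $j_n$ be the least $j\ge1$ with $b_j^{2s+1}\le n^{-\sigma}$, and write $b=b_{j_n}$, $p=p_{j_n}$. Put $Y_{ni}=X_i-\theta_jb_j$ if $X_i$ lies in a bump with index $j\ge j_n$, and $Y_{ni}=X_i$ otherwise. The number of observations in these bumps is binomial with mean at most $2nb^{2s}$, and $nb^{2s}\ge cn^{1/2}$. By Chernoff's bound and the Borel–Cantelli lemma, this number is a.s. at most $6nb^{2s}$ for all large $n$. The mean displacement is then at most $6b^{2s+1}\le6n^{-\sigma}$, so the array is admissible.

Let the $\theta_j$ be independent fair bits. The law of $(Y_{n1},\dots,Y_{nn})$ given $\theta$ does not involve $\theta_{j_n}$. So $\theta_{j_n}$ is independent of the data and the other bits taken together. Changing it changes $v_\theta$ by at least $cp^{1/2}$, $c(p/b)^{1/2}$ and $cp^{1/2}/b$ in the three respective norms. With probability at least $1/2$, the error of $\hat u_n$ is therefore at least

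$$cn^{-\sigma/3}/\log n,\qquad cn^{-\sigma/6}/\log n,\qquad cn^{-\sigma/5}/\log n$$

in the three cases. If $n^d\|\hat u_n-v_\theta\|\to0$ in probability for every $\theta$, dominated convergence would contradict this. □

REMARK 5.1. The ranges in (i) and (ii) are exactly those of Theorems 5.1(ii) and 5.2 of Klonias (1982). The range in (iii) is that of his Theorem 5.3, with $(1-t)/4$ improved to $(1-t)/2$. For finite variance the comparison is as follows.

| Loss for $v$ | Exponent of Klonias | Best exponent of any estimator, over admissible arrays | Attained by the MPLE at |
|---|---|---|---|
| $L_2$ | $1/6$ | $1/6$ | $t=2/3$ |
| supremum | $1/12$ | $1/12$ | $t=2/3$ |
| Sobolev, with $v''\in L_2$ | $1/16$ | $1/10$ | $t=4/5$ |

**6. An example with undisplaced observations.** Now let $Y_i=X_i$. Theorems 4.1 and 5.1 with $\xi=0$ and $s=1$ give the Hellinger exponent $\tau/(3\tau+2)$ in mean square, which exceeds $\sigma/3$. The rates of Klonias rest on his Proposition 5.1(ii), which states that

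$$n^d\int\log u_n\,d(F_n-F)\to0\quad\text{a.s.}\qquad\text{for } d<\sigma-\kappa.$$

One might hope to reach the better Hellinger exponent by improving this range. For $\tau\le2$ that is impossible. The obstacle is the effect of exponential tails on likelihood loss, which Hall (1987) analyzed for kernel estimators.

PROPOSITION 6.1. *Let $1<\tau\le2$, and let $f(x)$ be proportional to $(1+x^2)^{-(\tau+1)/2}\{\log(2+x^2)\}^{-2}$. Then $E|X_1|^\tau<\infty$ and $v\in H^s$ for every $s$. If $\alpha_n$ is a constant multiple of $n^t$, $0<t<1$, then for every $d>\sigma-\kappa$,*
$$n^d\int\log u_n\,d(F_n-F)\to+\infty\quad\text{in probability}.$$

PROOF. The assertions about $f$ are immediate. For a density $g$, put $J(g)=\|(g^{1/2})'\|_2^2$ and

$$\Phi(g)=\int\log g\,dF-h^2J(g),\qquad g^\circ=(1-1/n)g+f/n.$$

The Fisher information is convex. Hence, if $\Phi(g)$ is finite and $n\ge2$,

$$\Phi(g^\circ)\ge\Phi(g)+\int\log^+\{f/(ng)\}\,dF-C/n. \tag{6.1}$$

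Applying (6.1) to a near maximizer of $\Phi$, we obtain a nonrandom density $g_n\ge f/n$ with $\Phi(g_n)\ge\sup\Phi-C/n$. Compare $\Phi(g_n)$ with $\Phi(f)$ and use $\int\log g_n\,dF\le\int\log f\,dF$. This gives $J(g_n)\le J(f)+C/\alpha_n\le C$. Thus $f/n\le g_n\le C$ by (2.3). Since $\int\log^2f\,dF<\infty$, Chebyshev's inequality yields
$$\int\log g_n\,d(F_n-F)=O_P(n^{-1/2}\log n).$$

The density $f_n$ maximizes $\int\log g\,dF_n-h^2J(g)$. Also $\Phi(f_n)$ is finite, because $\log f_n$ is Lipschitz. Using $\Phi(g_n)\ge\Phi(f_n^\circ)-C/n$ and (6.1), we find

$$\begin{aligned}\int\log f_n\,d(F_n-F)&\ge\int\log g_n\,d(F_n-F)+\Phi(g_n)-\Phi(f_n)\\&\ge\int\log^+\{f/(nf_n)\}\,dF-O_P(n^{-1/2}\log n).\end{aligned} \tag{6.2}$$

Let $a=n^{1/\tau}$. With probability tending to one, no observation exceeds $a$. In that event, (2.3) and (2.4) give $f_n(x)\le h^{-1}e^{-(x-a)/h}$ for $x\ge a$. Hence $\log\{f/(nf_n)\}\ge a/h-C\log n$ on $[2a,3a]$, and this interval has probability at least $c/(n\log^2n)$.

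For large $n$, the last integral in (6.2) is therefore at least $cn^{\kappa-\sigma}/\log^2n$. It dominates the remainder, since $\sigma\le1/2$ and $\kappa>0$. As $\log f_n=2\log u_n$, the proof is complete. □
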